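# Sharp Bounds and a Provable Advantage for Asymmetric Actor-Critic Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

An asymmetric actor-critic algorithm shows the hidden state to its critic during training. Lambrechts, Ernst and Mahajan (2025) justified this practice by comparing two upper bounds. We sharpen their main bound until it is optimal, and turn the comparison into a separation that holds against every symmetric learner in their sampling model. For the asymmetric linear critic, we remove the distribution shift term and obtain the minimax statistical error and the exact approximation factor. For the symmetric critic, we find the exact coefficient of the aliasing error. For control, we consider a class of realizable problems with horizon $H$ and parameter radius $B$. With states, $\widetilde\Theta(HB^2/\varepsilon^4)$ transitions are necessary and sufficient. Without states, every learner that uses trajectory segments of length at most $H$ needs $\Omega(B^4/\varepsilon^6)$.

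## 1. Introduction

An agent in a partially observable environment usually acts on an agent state, a summary of its past that it updates at every step. One agent state may stand for several beliefs about the environment. This is called aliasing, and it biases value estimates that are learned by bootstrapping. Asymmetric actor-critic algorithms respond by giving the environment state to the critic, which is discarded after training (Pinto et al., 2018; Baisero & Amato, 2022).

Lambrechts et al. (2025), building on Cayci et al. (2024), proved a finite-time bound for asymmetric temporal difference (TD) learning with linear features. Unlike the symmetric bound, it has no aliasing term. Three gaps remain. The bound has a distribution shift term that does not decrease with more data and can exceed the range of the Q-function. The resulting policy bound calls for order $\varepsilon^{-6}$ samples, and has a residual that can be larger in the asymmetric case. Finally, a comparison of upper bounds leaves open that a better symmetric method does equally well.

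We address all three gaps. For the same TD algorithm, we prove a bound with no shift term, and show that no estimator improves on either remaining term. The argument also gives an aliasing term for the symmetric critic whose coefficient is exactly optimal. We then give an asymmetric actor-critic algorithm that is minimax optimal in the horizon, the radius and the accuracy, up to logarithms. On the same class of problems, every symmetric learner needs more transitions.

Several other works study privileged information. Cai et al. (2024) give guarantees in tabular problems, Ebi et al. (2025) allow general privileged signals, and Gözel (2026) computes the bias of a symmetric actor-critic in a linear-quadratic model. For TD learning, dimension-free bounds in the stationary norm go back to Bhandari et al. (2018); see also Lee & Orabona (2026). Under stationary sampling, Mou et al. (2020) find the approximation factor up to a constant, Duan et al. (2021) give minimax rates for kernel least-squares TD, and Kobeissi & Berthier (2026) prove a $1/K$ mean-square rate whose constant grows with the dimension. For control, $\varepsilon^{-2}$ rates are known under eigenvalue conditions (Yuan et al., 2023; Mondal & Aggarwal, 2024; Naskar et al., 2026). These fast rates are better than ours for small or well-conditioned feature maps. Our lower bounds show that they are impossible for the arbitrary bounded features considered here.

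Our proofs use several known ideas. Contraction in a discounted visitation norm appears in Hallak et al. (2015). The squared-distance arguments follow Cesa-Bianchi et al. (1996) and Schapire & Warmuth (1996), and the variance bound is of the total variance type (Azar et al., 2013). Ollivier (2018) and Liu & Olshevsky (2021) showed that TD learning controls value differences better than values. Treating the bias and the second moment of a policy update separately follows Mondal & Aggarwal (2024). Our policy step is log-barrier mirror descent (Wei & Luo, 2018; Dann et al., 2023) with the bonus of Auer et al. (2002). The lower bounds adapt Assouad's method, the large state space argument of Mou et al. (2020), and the hardness of linear bandits (Dani et al., 2008).

Section 2 fixes the setting and Section 3 describes the algorithms. Section 4 states the upper and lower bounds, and Section 5 concludes. All proofs are in the appendices.

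## 2. Background

### 2.1. Partially Observable Markov Decision Process

We consider a partially observable Markov decision process (POMDP) with discrete states $S_t$, discrete observations $O_t$, and actions $A_t$ in a finite set $\mathsf A$. The reward $R_t\in[0,1]$ is a function of $(S_t,A_t,S_{t+1})$. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$ is the horizon.

A fixed kernel $U$ updates a discrete agent state by $Z_{t+1}\sim U(\cdot|Z_t,A_t,O_{t+1})$. An agent-state policy draws $A_t\sim\pi(\cdot|Z_t)$. We write $G_t=\sum_{i\ge0}\gamma^iR_{t+i}$ and $J(\pi)=\mathbb E^\pi G_0$, and we let $\pi^*$ be an optimal agent-state policy.

Let $\tau$ be independent of the trajectory, with $\Pr(\tau=t)=(1-\gamma)\gamma^t$ for $t\ge0$. The discounted visitation distribution $d^\pi$ is the law of $(S_\tau,Z_\tau)$. We write $d$ for the law of $(S_\tau,Z_\tau,A_\tau)$, and $\|\cdot\|_d$ for the norm of $L^2(d)$.

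### 2.2. Asymmetric Q-function

The pair $(S_t,Z_t)$ is Markov, and the asymmetric Q-function is
$$\mathcal Q^\pi(s,z,a)=\mathbb E^\pi[G_t\mid S_t=s,Z_t=z,A_t=a].$$
Any function $f(s,z,a)$ has a value part $f_V=\sum_a\pi(a|z)f(s,z,a)$ and an advantage part $f_A=f-f_V$. These are orthogonal in $L^2(d)$. The two parts of $\mathcal Q^\pi$ are denoted $\mathcal V^\pi$ and $\mathcal A^\pi$.

### 2.3. Symmetric Q-function

The symmetric Q-function averages out the state:
$$Q^\pi(z,a)=\sum_s d^\pi(s|z)\,\mathcal Q^\pi(s,z,a).$$
Its two parts are $V^\pi$ and $A^\pi$. This is the version that enters the policy gradient, as in the proof of Theorem 2 of Lambrechts et al. (2025).

## 3. Actor-Critic Algorithms

We keep the sampling model of Lambrechts et al. (2025). Fix $m\ge1$. A *segment* under $\pi$ consists of the states, observations, agent states and actions at times $\tau,\dots,\tau+m$, together with the $m$ rewards in between. Each segment comes from a fresh trajectory. Neither $\tau$ nor the model is revealed. An *asymmetric* learner sees whole segments, and a *symmetric* learner sees them without the states.

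### 3.1. Asymmetric Critic

We are given features $\phi(s,z,a)$ of any finite dimension, with $\|\phi\|_2\le1$, and a radius $B>0$. The approximation error is
$$\varepsilon_{\rm app}=\min_{\|\beta\|_2\le B}\|\langle\beta,\phi\rangle-\mathcal Q^\pi\|_d .$$

**Algorithm 1** ($m$-step TD learning). Set $\beta_0=0$. For $k=0,\dots,K-1$:

1. Draw a segment, with first and last triples $x_0,x_m$ of the form $(s,z,a)$ and rewards $r_0,\dots,r_{m-1}$.
2. Compute $\delta_k=\sum_{i<m}\gamma^ir_i+\gamma^m\langle\beta_k,\phi(x_m)\rangle-\langle\beta_k,\phi(x_0)\rangle$.
3. Let $\beta_{k+1}$ be the projection of $\beta_k+\alpha\delta_k\phi(x_0)$ on the ball of radius $B$.

Return $\overline{\mathcal Q}=\langle\frac1K\sum_{k<K}\beta_k,\phi\rangle$.

### 3.2. Symmetric Critic

The symmetric critic runs Algorithm 1 with features $\chi(z,a)$, where $\|\chi\|_2\le1$, and returns $\overline Q$. In this case $\varepsilon_{\rm app}$ is defined with $\chi$ and $Q^\pi$.

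### 3.3. Actor-Critic Algorithm

The actor has features $\psi(z,a)$ with $\|\psi\|_2\le1$. Their centered version is $\psi^\pi(z,a)=\psi(z,a)-\sum_{a'}\pi(a'|z)\psi(z,a')$. For both critics, we define
$$\varepsilon_{\rm grad}=\min_{\|w\|_2\le B}\|\langle w,\psi^\pi\rangle-A^\pi\|_d .$$
Like natural actor-critic, Algorithm 2 regresses the critic's advantage on $\psi^\pi$. It differs in using constant step sizes, no projections, and a log-barrier policy step.

**Algorithm 2** (Actor-critic). Choose $\eta,\lambda>0$ with $\eta\lambda\le1/4$, and let $\pi_0$ be uniform. For $t=0,\dots,T-1$:

1. Run Algorithm 1 for $\pi_t$ with $\alpha=1/8$ and no projection. Let $\overline A$ be the advantage part of its output.
2. Set $w_0=0$. For $k<K$, take the start $x_k$ of a fresh segment and set
$$w_{k+1}=w_k+\tfrac14\big(\overline A(x_k)-\langle w_k,\psi^{\pi_t}(x_k)\rangle\big)\psi^{\pi_t}(x_k).$$
Let $\widehat A=\langle\frac1K\sum_{k<K}w_k,\psi^{\pi_t}\rangle$.
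3. With $h(z,a)=\min\{\frac12,\ \eta(\pi_t(a|z)\widehat A(z,a)+\lambda)\}$, set
$$\frac1{\pi_{t+1}(a|z)}=\frac{1-h(z,a)}{\pi_t(a|z)}+\nu(z),\tag{1}$$
where $\nu(z)$ is the unique number that makes $\pi_{t+1}(\cdot|z)$ a positive probability vector.

Return $\hat\pi$, drawn uniformly from $\pi_0,\dots,\pi_{T-1}$.

The algorithm uses $2TK$ segments. Its policies are not log-linear, but they can be evaluated at any $z$ from the stored regression weights.

## 4. Finite-Time Analysis

We measure the error of a critic in the norm
$$\|f\|_{d,m}^2=\|f_A\|_d^2+(1-\gamma^m)\|f_V\|_d^2=\|f\|_d^2-\gamma^m\|f_V\|_d^2 .$$
It dominates both $\|f_A\|_d^2$ and $(1-\gamma^m)\|f\|_d^2$. We call $n=(1-\gamma^m)K$ the effective sample size.

### 4.1. Finite-Time Bounds for the Asymmetric Critic

Theorem 3 of Lambrechts et al. (2025) bounds $(\mathbb E\|\overline{\mathcal Q}-\mathcal Q^\pi\|_d^2)^{1/2}$, for $\alpha=K^{-1/2}$, by
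$$\sqrt{\frac{4B^2+(H+2B)^2}{2\sqrt K(1-\gamma^m)}}+\frac{1+\gamma^m}{1-\gamma^m}\,\varepsilon_{\rm app}+(B+H)\sqrt{\frac{2\gamma^m}{1-\gamma^m}\|d_m-d\|_{\rm TV}^{1/2}},\tag{2}$$
where $d_m$ is the law of $(S_{\tau+m},Z_{\tau+m},A_{\tau+m})$. Our first result replaces it, with no added assumption.

**Theorem 1** (Finite-time bound for the asymmetric critic). *For every policy $\pi$ and every $\alpha\in(0,1/8]$, Algorithm 1, with or without projection, satisfies*
$$\mathbb E\|\overline{\mathcal Q}-\mathcal Q^\pi\|_{d,m}^2\le(1+16\alpha)\varepsilon_{\rm app}^2+\frac{2B^2}{\alpha K}+2\alpha(1-\gamma^m)H^2.\tag{3}$$
*In particular, for $\alpha=\min\{1/8,\ B/(H\sqrt n)\}$,*
$$\mathbb E\|\overline{\mathcal Q}-\mathcal Q^\pi\|_d^2\le\varepsilon_{\rm td}^2+\frac{1+16\alpha}{1-\gamma^m}\,\varepsilon_{\rm app}^2,\qquad \varepsilon_{\rm td}^2=\frac{4BH}{\sqrt n}+\frac{16B^2}{n},\tag{4}$$
$$\mathbb E\|\overline{\mathcal Q}_A-\mathcal A^\pi\|_d^2\le(1-\gamma^m)\,\varepsilon_{\rm td}^2+(1+16\alpha)\,\varepsilon_{\rm app}^2.\tag{5}$$

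Appendix B contains the proof. There is no shift term, including at the step size $K^{-1/2}$ once $K\ge64$. For $B\ge H$, the leading statistical term of the squared error improves on (2) by a factor of order $B/(H\sqrt{1-\gamma^m})$. As $K$ grows, the approximation factor in the root error tends to $(1-\gamma^m)^{-1/2}$. For the advantage, which is all that the actor uses, it tends to one.

Neither term of (4) can be improved. Below, an estimator is any randomized rule that maps the features and $K$ segments to a function, linear or not.

**Theorem 2** (Lower bounds for asymmetric critics). *Fix $\gamma$, $m$ and $B\ge H$.*

*(a) For every $K$ and every asymmetric estimator $\widehat{\mathcal Q}$, there is a finite problem with $\varepsilon_{\rm app}=0$ and*
$$\mathbb E\|\widehat{\mathcal Q}-\mathcal Q^\pi\|_d^2\ge2^{-11}\min\{H^2,\ BH/\sqrt n\}.$$

*(b) For every $0\le\kappa<1/(1-\gamma^m)$ there is $c>0$ with the following property. For every $K$ and every asymmetric estimator, there is a finite problem with $\phi\equiv1$ and*
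$$\mathbb E\|\widehat{\mathcal Q}-\mathcal Q^\pi\|_d^2\ge\kappa\,\varepsilon_{\rm app}^2+c.$$

See Appendix C for the proof. When $\varepsilon_{\rm app}=0$, truncating $\overline{\mathcal Q}$ to $[0,H]$ gives error at most $20\min\{H^2,BH/\sqrt n\}$, so this is the minimax rate. On the problems used for (a), the shift term of (2) alone exceeds $H$ whenever $\gamma^m\ge1/4$.

### 4.2. Finite-Time Bounds for the Symmetric Critic

Let $b_t$ be the belief, that is, the law of $S_t$ given $(O_{0:t},Z_{0:t},A_{0:t-1})$. We measure aliasing by
$$\varepsilon_{\rm alias}^2=\mathbb E\Big[\Big(\sum_s\big(b_\tau(s)-d^\pi(s|Z_\tau)\big)\mathcal V^\pi(s,Z_\tau)\Big)^2\Big].$$
This differs from the total variation term of Cayci et al. (2024). It counts only differences in belief that change the value, including those that arise because the agent state forgets the time.

**Theorem 3** (Finite-time bound for the symmetric critic). *For every policy $\pi$ and every $\alpha\in(0,1/8]$, Algorithm 1, with or without projection, satisfies*
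$$\mathbb E\|\overline Q-Q^\pi\|_{d,m}^2\le(1+16\alpha)\big(\varepsilon_{\rm app}^2+\gamma^m\varepsilon_{\rm alias}^2\big)+\frac{2B^2}{\alpha K}+32\alpha H^2 .$$

Appendix B proves this together with Theorem 1. For $\varepsilon_{\rm app}=0$ and $\alpha=K^{-1/2}$, the limiting squared error in $\|\cdot\|_d$ is at most $\gamma^m\varepsilon_{\rm alias}^2/(1-\gamma^m)$. No symmetric method can lower this floor.

**Theorem 4** (Lower bound for symmetric critics). *Fix $\gamma$, $m$ and $B\ge H$. There are two finite problems with $\varepsilon_{\rm app}=0$ and the same $\varepsilon_{\rm alias}>0$ such that, for every $K$, every symmetric estimator satisfies on one of them*
$$\mathbb E\|\widehat Q-Q^\pi\|_d^2\ge\frac{\gamma^m}{1-\gamma^m}\,\varepsilon_{\rm alias}^2 .$$
*For another pair with $\varepsilon_{\rm app}=0$, the same holds with right side $(\gamma^mH/11)^2$.*

Both pairs are constructed in Appendix A.

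### 4.3. Finite-Time Bounds for the Actor-Critic

Let $C_t=\sup_z d^{\pi^*}(z)/d^{\pi_t}(z)$, and assume $\mathbb E\,C_t\le\overline C$ for all $t<T$. This is the concentrability condition of Lambrechts et al. (2025), imposed only on the marginal of the agent state. For the asymmetric critic, we set $\varepsilon_{\rm alias}=0$.

**Theorem 5** (Finite-time bound for the actor-critic). *Algorithm 2 satisfies*
$$(1-\gamma)\,\mathbb E[J(\pi^*)-J(\hat\pi)]\le\varepsilon_{\rm opt}+\varepsilon_{\rm inf}+2\lambda|\mathsf A|+\frac{2\overline C\,\varepsilon_{\rm bias}^2}{\lambda},$$
*where*
$$\varepsilon_{\rm opt}=\frac HT+\frac{|\mathsf A|\log T}{\eta T}+3\eta\,\overline C\,\Sigma,\qquad
\varepsilon_{\rm inf}=\frac1T\sum_{t<T}\mathbb E\,\mathbb E_{d^{\pi^*}\otimes\pi^*}\big[\mathcal A^{\pi_t}-A^{\pi_t}\big],$$
$$\varepsilon_{\rm bias}=\frac{5B}{\sqrt K}+2\sup_\pi\Big(\varepsilon_{\rm grad}+\sqrt{\varepsilon_{\rm app}^2+\gamma^m\varepsilon_{\rm alias}^2}\Big).$$
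*The supremum is over the policies that the algorithm can reach. The constant $\Sigma$ is $(1-\gamma^m)H^2$ for the asymmetric critic and $9H^2$ for the symmetric critic.*

Appendix D contains the proof. The term $\varepsilon_{\rm opt}$ absorbs the noise of the critic, which averages out over policy updates. The term $\varepsilon_{\rm inf}$ vanishes whenever $d^\pi(s|z)$ does not depend on $\pi$. The term $\varepsilon_{\rm bias}$ accounts for the bias of the advantage estimate. It decays as $K^{-1/2}$, although by Theorem 2 the root error of a critic can only decay as $K^{-1/4}$.

Call $\hat\pi$ *$\varepsilon$-optimal* if $(1-\gamma)\mathbb E[J(\pi^*)-J(\hat\pi)]\le\varepsilon$, where $\varepsilon\le1$. Take the asymmetric critic with $m=1$, so that $\Sigma=H$. Suppose that $B\ge H$ and $\varepsilon_{\rm app}=\varepsilon_{\rm grad}=\varepsilon_{\rm inf}=0$. The choices
$$\lambda=\frac{\varepsilon}{8|\mathsf A|},\quad\eta=\frac{\varepsilon}{12\overline CH},\quad K=\Big\lceil\frac{1600\,\overline C|\mathsf A|B^2}{\varepsilon^2}\Big\rceil,\quad T=\widetilde O\Big(\frac{\overline C|\mathsf A|H}{\varepsilon^2}\Big)$$
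give an $\varepsilon$-optimal policy from
$$\widetilde O\big(\overline C^2|\mathsf A|^2\,HB^2/\varepsilon^4\big)\ \text{transitions}.\tag{6}$$

To compare this with all other learners, let $\mathfrak C(B,\gamma)$ be the class of problems, with features $\phi,\chi,\psi$, that satisfy the following:

- There are two actions, and $d^\pi(z)$ does not depend on $\pi$.
- For every $\pi$, we have $\varepsilon_{\rm grad}=0$, and $\varepsilon_{\rm app}=0$ for both critics.
- For every $\pi$, we have $\mathbb E_{d^{\pi^*}\otimes\pi^*}[\mathcal A^\pi-A^\pi]=0$.

On this class, (6) is $\widetilde O(HB^2/\varepsilon^4)$.

**Theorem 6** (Lower bounds for policy learning). *Let $B\ge H$ and $\varepsilon\le1/128$. Suppose that a learner draws $M$ segments of length $m$, each under an adaptively chosen agent-state policy, and returns an $\varepsilon$-optimal policy on every problem of $\mathfrak C(B,\gamma)$. Then, for a universal constant $c>0$:*

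*(a) If the learner is asymmetric, $M\ge cB^2/((1-\gamma^m)\varepsilon^4)$. Hence $mM\ge cHB^2/\varepsilon^4$.*

*(b) If it is symmetric and $\varepsilon\le\gamma^m/128$, then $M\ge c\gamma^{2m}B^4/\varepsilon^6$.*

*(c) If it is symmetric, then $M\ge cHB^2/\varepsilon^4$, even when each segment is replaced by a whole infinite trajectory.*

The three bounds come from one construction, given in Appendix E.

### 4.4. Discussion

Let $B\ge H$, $\gamma\ge1/2$ and $\varepsilon\le1/512$. Then $\gamma^m\ge1/4$ for $m\le H$, and Theorems 5 and 6 give the following on $\mathfrak C(B,\gamma)$.

| Learner | Transitions |
|---|---|
| Algorithm 2, asymmetric, $m=1$ | $\widetilde O(HB^2/\varepsilon^4)$ |
| Any asymmetric learner, any $m$ | $\Omega(HB^2/\varepsilon^4)$ |
| Any symmetric learner, $m\le H$ | $\Omega(B^4/\varepsilon^6)$ |
| Any symmetric learner, $m>H$ | $\Omega(H^2B^2/\varepsilon^4)$ |

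The symmetric Q-function is exactly representable on this class, so the gap is due to information alone. An asymmetric upper bound of order $\varepsilon^{-6}$ would not reveal it.

Theorem 5 also settles the concern that asymmetry enlarges the actor's residual, since both critics now have the same $\varepsilon_{\rm grad}$. The asymmetric residual of Lambrechts et al. (2025) is at least $\|\mathcal A^\pi-A^\pi\|_d$. That quantity can be positive even when the agent state is the exact belief, in which case our $\varepsilon_{\rm inf}$ is zero.

The separation depends on the sampling model in two ways. First, the gap in the exponent requires short segments. With $m$ of order $H\log(H/\varepsilon)$, Theorem 5 gives the exponent $4$ for the symmetric critic too. Second, the model does not charge for reaching time $\tau$. If each segment costs $H$ more transitions, the gap in the exponent remains, but our bounds no longer give the factor $H$ in the last row.

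## 5. Conclusion

We determined the minimax rate and the exact approximation factor for the asymmetric linear critic, and the exact price of aliasing for the symmetric one. We also showed that access to the state lowers the sample complexity of control, compared with every symmetric learner in the same sampling model. We have not determined the optimal dependence on $\overline C$ and $|\mathsf A|$, nor the exact symmetric rate for control. It also remains open whether the log-linear actor attains (6), and how these results extend to learned agent states.

## A. Agent State Aliasing

This appendix proves Theorem 4. The example rests on the fact that short segments cannot distinguish a late and certain reward from an early and uncertain one.

Take one action, one observation, one agent state, and $\chi\equiv1$, so that $\varepsilon_{\rm app}=0$. Any law on finitely many eventually constant binary sequences defines a finite POMDP, whose state is the sequence of rewards still to come. A symmetric segment is then the window $(R_\tau,\dots,R_{\tau+m-1})$.

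Let $\omega^s$ be the sequence $(\mathbf 1\{t\ge s\})_{t\ge0}$, and fix an integer $j\ge1$. Define two laws:

- Under $\mu$, the sequence is $\omega^{m-1+j}$.
- Under $\nu$, it is $\omega^{m-1}$ with probability $\gamma^j$, and identically zero otherwise.

Under $\mu$, the window is zero if $\tau<j$. The event $\tau\ge j$ has probability $\gamma^j$, and given this event $\tau-j$ has the law of $\tau$. So $\mu$ and $\nu$ give the same law to the window.

Let a bar denote the exchange of rewards $0$ and $1$. The problems $P_+=\frac12(\mu+\bar\nu)$ and $P_-=\frac12(\nu+\bar\mu)$ then have identically distributed symmetric segments. Their expected returns are $\mathbb E_\pm G_t=(H\pm k_t)/2$, where
$$k_t=\mathbb E_\mu G_t-\mathbb E_\nu G_t=H\big(\gamma^{(m-1+j-t)_+}-\gamma^{j+(m-1-t)_+}\big).$$
The sequence $\omega^s$ has $\mathbb EG_\tau=\gamma^s(s+H)$. Hence $Q^\pi_+-Q^\pi_-=\mathbb Ek_\tau=j\gamma^{m-1+j}$. An estimator has the same law under both problems, so its mean-square error is at least $(j\gamma^{m-1+j}/2)^2$ under one of them.

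For $j=1$ we have $k_t=\mathbf 1\{t\ge m\}$, and both problems have $\varepsilon_{\rm alias}^2=\operatorname{Var}(k_\tau)/4=\gamma^m(1-\gamma^m)/4$. The lower bound is $\gamma^{2m}/4=\gamma^m\varepsilon_{\rm alias}^2/(1-\gamma^m)$.

For $j=\lfloor H\rfloor$ we have $j\ge H/2$ and $\gamma^{j-1}\ge(1-1/H)^{H-1}\ge1/e$. The lower bound is at least $(\gamma^mH/(4e))^2\ge(\gamma^mH/11)^2$. ∎

## B. Proof of the Finite-Time Bounds for the Critics

We treat the two critics together. In the asymmetric case, let $X_t=(S_t,Z_t,A_t)$, $Q=\mathcal Q^\pi$ and $\varepsilon_{\rm alias}=0$. In the symmetric case, let $X_t=(Z_t,A_t)$ and $Q=Q^\pi$, and write $\phi$ for $\chi$. In both cases, $\overline Q$ is the output, $\beta_*$ attains $\varepsilon_{\rm app}$, and
$$f_*=\langle\beta_*,\phi\rangle-Q,\qquad\varepsilon_0^2=\varepsilon_{\rm app}^2+\gamma^m\varepsilon_{\rm alias}^2 .$$

Let $\mathfrak F_t$ be generated by $(O_{0:t},Z_{0:t},A_{0:t-1})$, and also by $S_{0:t}$ in the asymmetric case. Put $v_t=\mathbb E[G_t|\mathfrak F_t]$ and $q_t=\mathbb E[G_t|\mathfrak F_t,A_t]$. The tower property gives two facts:

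- $q_\tau-Q(X_\tau)$ is orthogonal to all functions of $X_\tau$.
- $v_\tau-Q_V(X_\tau)$ is orthogonal to all functions of $X_\tau$ that ignore the action, and has second moment $\varepsilon_{\rm alias}^2$.

In the asymmetric case both differences are zero.

The shift term is avoided through the following inequality. For any nonnegative process $Y_t$ independent of $\tau$, and any integer $\ell\ge1$,
$$\gamma^\ell\,\mathbb EY_{\tau+\ell}=(1-\gamma)\sum_{t\ge\ell}\gamma^t\,\mathbb EY_t\le\mathbb EY_\tau.\tag{7}$$

Let $r=\sum_{i<m}\gamma^iR_{\tau+i}$ and $\xi=r+\gamma^m\big(v_{\tau+m}+Q_A(X_{\tau+m})\big)-Q(X_\tau)$.

**Lemma B.1** (Variance bounds). *We have $\mathbb E\xi^2\le\sigma^2$, where $\sigma^2=(1-\gamma^m)H^2/4$ in the asymmetric case and $\sigma^2=4H^2$ in the symmetric case. Moreover, $\|A^\pi\|_d^2\le\|\mathcal A^\pi\|_d^2\le H/4$.*

*Proof.* In the symmetric case, $r+\gamma^mv_{\tau+m}$ and $Q$ lie in $[0,H]$ and $|Q_A|\le H$. So $|\xi|\le2H$.

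In the asymmetric case, put $\tilde q_t=q_t-H/2$ and $\tilde v_t=v_t-H/2$. Then $\xi=Y-\tilde q_\tau$, where
$$Y=(1-\gamma^m)\Big(\frac r{1-\gamma^m}-\frac H2\Big)+\gamma^m\tilde q_{\tau+m},\qquad\mathbb E[Y|X_\tau]=\tilde q_\tau.$$
The large bracket lies in $[-H/2,H/2]$. Convexity and (7) give $\mathbb EY^2\le(1-\gamma^m)H^2/4+\mathbb E\tilde q_\tau^2$. Since $\mathbb E\xi^2=\mathbb EY^2-\mathbb E\tilde q_\tau^2$, the first claim follows.

Likewise, $\tilde q_\tau$ is a conditional mean of $(1-\gamma)(HR_\tau-H/2)+\gamma\tilde v_{\tau+1}$, so $\mathbb E\tilde q_\tau^2\le H/4+\mathbb E\tilde v_\tau^2$. We have $\|\mathcal A^\pi\|_d^2=\mathbb E\tilde q_\tau^2-\mathbb E\tilde v_\tau^2$, and $A^\pi$ is a conditional mean of $\mathcal A^\pi$. ∎

**Lemma B.2** (One TD step). *Fix $\beta$ and let $f=\langle\beta,\phi\rangle-Q$. Let $\delta$ be the temporal difference at $\beta$ on a fresh segment, and let $g=\delta\phi(X_\tau)$. There is a number $W\ge0$, depending on $\beta$, such that*
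$$2\,\mathbb E\langle g,\beta-\beta_*\rangle\le\varepsilon_0^2-\|f\|_{d,m}^2-W,\tag{8}$$
$$\mathbb E\|g\|_2^2\le4\big(\sigma^2+\varepsilon_{\rm app}^2+W+\|f\|_{d,m}^2\big),\tag{9}$$
$$\|\mathbb Eg\|_2^2\le2W+2\varepsilon_{\rm app}^2.\tag{10}$$

*Proof.* Define
$$e_t=\langle\beta,\phi(X_t)\rangle-q_t,\qquad\bar e_t=\mathbb E[e_t|\mathfrak F_t]=f_V(X_t)+Q_V(X_t)-v_t,$$
$$u=\langle\beta_*,\phi(X_\tau)\rangle-q_\tau,\qquad\Delta=e_\tau-\gamma^m\bar e_{\tau+m},\qquad W=\mathbb E(\Delta-u)^2.$$
Since $G_\tau=r+\gamma^mG_{\tau+m}$, the tower property gives $\mathbb E[\delta+\Delta\mid\tau,\mathfrak F_\tau,A_\tau]=0$. Therefore $\mathbb Eg=-\mathbb E[\Delta\phi(X_\tau)]$, and $\mathbb E\langle g,\beta-\beta_*\rangle=-\mathbb E[\Delta(e_\tau-u)]$.

Expanding the squares shows that
$$2\Delta(e_\tau-u)=e_\tau^2-u^2-\gamma^{2m}\bar e_{\tau+m}^2+(\Delta-u)^2.$$
The two orthogonality facts and (7) give
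$$\mathbb E[e_\tau^2-u^2]=\|f\|_d^2-\varepsilon_{\rm app}^2,\qquad
\gamma^{2m}\,\mathbb E\bar e_{\tau+m}^2\le\gamma^m\,\mathbb E\bar e_\tau^2=\gamma^m\big(\|f_V\|_d^2+\varepsilon_{\rm alias}^2\big).$$
This proves (8).

Substituting the definitions shows that
$$\delta=\xi-f_*(X_\tau)-(\Delta-u)+\gamma^mf_A(X_{\tau+m}).$$
By (7), the last term has second moment at most $\|f_A\|_d^2\le\|f\|_{d,m}^2$. Together with Lemma B.1, this proves (9).

Finally, orthogonality gives $\mathbb Eg=-\mathbb E[(\Delta-u)\phi(X_\tau)]-\mathbb E[f_*(X_\tau)\phi(X_\tau)]$, which proves (10). ∎

*Proof of Theorems 1 and 3.* Let $f_k=\langle\beta_k,\phi\rangle-Q$. Projection does not increase the distance to $\beta_*$. Apply (8) and (9) conditionally on $\beta_k$, and drop the term $-\alpha(1-4\alpha)W\le0$:
$$\mathbb E\|\beta_{k+1}-\beta_*\|_2^2\le\mathbb E\|\beta_k-\beta_*\|_2^2-\alpha(1-4\alpha)\,\mathbb E\|f_k\|_{d,m}^2+\alpha\varepsilon_0^2+4\alpha^2(\sigma^2+\varepsilon_{\rm app}^2).$$
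Sum over $k<K$ and use convexity of the squared norm. Since $(1-4\alpha)^{-1}\le1+8\alpha\le2$, we get
$$\mathbb E\|\overline Q-Q\|_{d,m}^2\le(1+16\alpha)\varepsilon_0^2+\frac{2B^2}{\alpha K}+8\alpha\sigma^2.\tag{11}$$
This is (3) and Theorem 3. For $\alpha=\min\{1/8,B/(H\sqrt n)\}$ we have $2B^2/(\alpha n)+2\alpha H^2\le\varepsilon_{\rm td}^2$, which gives (4) and (5). ∎

The actor needs one more consequence of Lemma B.2.

**Lemma B.3** (Bias of the critic). *Without projection, and for $\alpha\le1/8$,*
$$\|\mathbb E\overline Q-Q\|_{d,m}^2\le(1+2\alpha)\varepsilon_0^2+\frac{B^2}{\alpha K}.$$

*Proof.* The direction $g$ is affine in $\beta$, and each segment is independent of the current iterate. So $\mathbb E\beta_{k+1}=\mathbb E\beta_k+\alpha\,\mathbb Eg$, with $g$ evaluated at $\mathbb E\beta_k$. By (8) and (10),
$$\|\mathbb E\beta_{k+1}-\beta_*\|_2^2\le\|\mathbb E\beta_k-\beta_*\|_2^2-\alpha\|\mathbb Ef_k\|_{d,m}^2+\alpha(1+2\alpha)\varepsilon_0^2 .$$
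Sum over $k$ and use convexity. ∎

## C. Proof of the Lower Bounds for the Asymmetric Critic

We use the following form of Assouad's lemma.

**Lemma C.1** (Assouad). *Let $(P_\theta)_{\theta\in\{\pm1\}^D}$ satisfy $\mathrm{KL}(P_\theta\|P_{\theta'})\le1/2$ whenever $\theta$ and $\theta'$ differ in one coordinate. For every randomized guess $\hat\theta$, some $\theta$ has $\frac1D\sum_iP_\theta(\hat\theta_i\ne\theta_i)\ge1/4$.*

*Proof.* By Pinsker's inequality, two such laws are within $1/2$ in total variation. So their error probabilities on the differing coordinate sum to at least $1/2$. Average over $\theta$ and $i$. ∎

For two random signs with means $x,x'\in[-\frac12,\frac12]$, the chi-square bound gives
$$\mathrm{KL}\le\frac{(x-x')^2}{1-x'^2}\le\tfrac32(x-x')^2.\tag{12}$$
Both constructions below have one action, one observation and one agent state.

### C.1. Proof of the Statistical Lower Bound

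Let $b=B/H\ge1$, $\rho^2=\frac14\min\{1,b/\sqrt n\}$ and $D=\lceil b^2/\rho^2\rceil$. Fix $\theta\in\{\pm1\}^D$.

There are transient states $(i,j)\in\{1,\dots,D\}\times\{\pm1\}$ and absorbing states $\pm1$. The initial state is uniform among the transient ones. From $(i,j)$, the chain stays with probability $\gamma$. Otherwise it moves to an absorbing state whose sign has mean $j\theta_i\rho$. Transitions that end in $+1$ have reward $1/2$, and all others have reward $0$.

The Bellman equation gives $\mathcal Q(+1)=H/2$, $\mathcal Q(-1)=0$, and
$$\mathcal Q(i,j)=c_0(1+j\theta_i\rho),\qquad c_0=\frac H{4(1+\gamma)}\in\Big[\frac H8,\frac H4\Big].$$
With orthonormal vectors $e_+,e_0,\dots,e_D$, set $\phi(i,j)=(e_0+je_i)/\sqrt2$, $\phi(+1)=e_+$ and $\phi(-1)=0$. Then $\mathcal Q$ is represented by a parameter of squared norm
$$H^2/4+2c_0^2(1+D\rho^2)\le H^2(b^2+13/4)/8\le B^2.$$
So $\varepsilon_{\rm app}=0$. The transient states have total mass $1/(1+\gamma)$ under $d$, and $\|d_m-d\|_{\rm TV}=(1-\gamma^m)/(1+\gamma)$.

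By symmetry in $j$, the law of the first state of a segment does not depend on $\theta$. The sign $\theta_i$ matters only if the segment contains an exit from $(i,\pm1)$, which has probability at most $(1-\gamma^m)/D$. By (12), flipping $\theta_i$ gives a total divergence of at most $6n\rho^2/D\le6n\rho^4/b^2\le1/2$.

Let $\hat\theta_i$ be the sign of $\widehat{\mathcal Q}(i,1)-\widehat{\mathcal Q}(i,-1)$. If it is wrong, the average squared error on these two states is at least $c_0^2\rho^2$. Each pair has mass at least $1/(2D)$. By Lemma C.1, some $\theta$ has mean-square error at least $c_0^2\rho^2/8\ge2^{-11}\min\{H^2,BH/\sqrt n\}$. This proves Theorem 2(a). ∎

### C.2. Proof of the Approximation Lower Bound

*Two reward processes.* Choose an integer $L>m$ such that $p=\gamma^m-\gamma^L$ satisfies $\kappa(1-p)<1$. Let $k_t=\mathbf 1\{m\le t<L\}$ and $h_t=k_t-\gamma k_{t+1}$. Then $|h_t|\le1$, $h_t=0$ for $t\ge L$, and
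$$\sum_{i\ge0}\gamma^ih_{t+i}=k_t.\tag{13}$$
For $y=\pm1$ and $0<\rho\le1/(2L)$, let the signs $(\zeta_t)_{t\ge0}$ have density $1+y\rho\sum_th_t\zeta_t$ with respect to independent fair signs. Set $R_t=(1+\zeta_t)/2$.

This is a finite Markov reward process. Its state is $(\zeta_0,\dots,\zeta_{t-1})$ at times $t\le L$, and afterwards it is $\zeta_{t-1}$ together with a flag. For $u\ge t$,
$$\mathbb E[\zeta_u\mid\zeta_0,\dots,\zeta_{t-1}]=\frac{y\rho h_u}{1+y\rho\sum_{s<t}h_s\zeta_s}.$$
By (13), $\mathcal Q(S_t)=H/2+y\rho k_t/2+O(\rho^2)$, uniformly as $\rho\to0$.

With $\phi\equiv1$, each of the two processes has
$$\varepsilon_{\rm app}^2=\operatorname{Var}\mathcal Q(S_\tau)=\rho^2p(1-p)/4+O(\rho^3).$$
If $y$ is itself a fair sign, the variance of $\mathcal Q(S_\tau)$ is $v=\rho^2p/4+O(\rho^3)$. We can therefore fix $\rho$ and $c>0$, independently of $K$, such that $v\ge\kappa\varepsilon_{\rm app}^2+2c$ for both values of $y$.

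*The rewards carry no information.* The signs in a segment have density $x\mapsto1+y\rho\sum_{i<m}\mathbb E[h_{\tau+i}]\,x_i$. By (13), $\mathbb Eh_{\tau+i}=(1-\gamma)k_i=0$ for $i<m$. So their law does not depend on $y$.

*Hiding the states.* Attach to the state an index in $\{1,\dots,N\}$, drawn uniformly and independently at every time. Then rename all states by a permutation. Neither operation changes the values or $\varepsilon_{\rm app}$.

Draw $y$ and the permutation uniformly, then $K$ segments, then an independent test state $S'\sim d$. The average risk is $\mathbb E(\widehat{\mathcal Q}(S')-\mathcal Q(S'))^2$. We may assume that $\widehat{\mathcal Q}$ takes values in $[0,H]$.

Except with probability at most $(K(m+1)+1)^2/N$, all sampled states, including $S'$, are distinct. On this event, conditionally on $y$ and the states before renaming, their names form a uniform tuple of distinct names. Off this event, replace the names by a fresh such tuple. This changes the risk by at most $H^2(K(m+1)+1)^2/N$, which is below $c$ for large $N$.

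After the replacement, the names and rewards are jointly independent of the true test value. So is the prediction, and its risk is at least $v$. The original average risk is thus at least $v-c$. Some choice of $y$ and of the permutation therefore has risk at least $\kappa\varepsilon_{\rm app}^2+c$. This proves Theorem 2(b). ∎

## D. Proof of the Finite-Time Bound for the Actor-Critic

Let $\mathbb E_t$ denote expectation given everything before iteration $t$. Norms are taken under $\pi_t$.

**Lemma D.1** (Bias and second moment of the advantage estimate). *We have*
$$\|\mathbb E_t\widehat A-A^{\pi_t}\|_d\le\varepsilon_{\rm bias},\qquad\mathbb E_t\|\widehat A\|_d^2\le\Sigma+2\varepsilon_{\rm bias}^2 .$$

*Proof.* For $\|\varphi\|_2\le2$, any real $y$, and any $w,w_*$, expanding the square gives
$$\big\|w+\tfrac14(y-\langle w,\varphi\rangle)\varphi-w_*\big\|_2^2\le\|w-w_*\|_2^2+\tfrac14(y-\langle w_*,\varphi\rangle)^2-\tfrac14\langle w-w_*,\varphi\rangle^2.\tag{14}$$
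Apply this to step 2 with $w_*=0$. Summing over $k$ and using convexity gives $\mathbb E_t\|\widehat A\|_d^2\le\mathbb E_t\|\overline A\|_d^2$. By Lemma B.1 and (11) with $\alpha=1/8$,
$$\mathbb E_t\|\overline A\|_d^2\le\frac H2+2\sigma^2+6\varepsilon_0^2+\frac{32B^2}K\le\Sigma+2\varepsilon_{\rm bias}^2 .$$

For the bias, let $y(z,a)=\sum_sd^{\pi_t}(s|z)\,\mathbb E_t\overline A(s,z,a)$. Jensen's inequality and Lemma B.3 give $\|y-A^{\pi_t}\|_d\le2\varepsilon_0+3B/\sqrt K$.

Since $x_k$ is independent of $(w_k,\overline A)$, the means $\omega_k=\mathbb E_tw_k$ satisfy
$$\omega_{k+1}=\mathbb E_d\big[\omega_k+\tfrac14(y-\langle\omega_k,\psi^{\pi_t}\rangle)\psi^{\pi_t}\big].$$
Let $w_*$ attain $\varepsilon_{\rm grad}$. Apply Jensen's inequality and (14) to this recursion, sum over $k$, and use convexity:
$$\|\mathbb E_t\widehat A-\langle w_*,\psi^{\pi_t}\rangle\|_d^2\le\|y-\langle w_*,\psi^{\pi_t}\rangle\|_d^2+\frac{4B^2}K .$$
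The triangle inequality now gives $\|\mathbb E_t\widehat A-A^{\pi_t}\|_d\le2\varepsilon_{\rm grad}+2\varepsilon_0+5B/\sqrt K$. ∎

**Lemma D.2** (One policy step). *Fix $z$, and write $p=\pi_t(\cdot|z)$, $p'=\pi_{t+1}(\cdot|z)$ and $\widehat A_a=\widehat A(z,a)$. For a positive probability vector $u$, let $\Lambda(p)=\sum_a\big(u_a/p_a-1-\log(u_a/p_a)\big)\ge0$. Then*
$$\sum_au_a\Big(\widehat A_a+\frac\lambda{p_a}\Big)\le\frac{\Lambda(p)-\Lambda(p')}\eta+2\lambda|\mathsf A|+3\eta\sum_ap_a\widehat A_a^2 .$$

*Proof.* Let $y_a=p'_a/p_a$ and $h_a=h(z,a)$. Multiplying (1) by $p'_a$ and summing gives $-\nu=\sum_a((1-h_a)y_a-1)$. Hence
$$\Lambda(p)-\Lambda(p')=\sum_a\frac{u_ah_a}{p_a}+\sum_a\big((1-h_a)y_a-1-\log y_a\big)\ge\sum_a\frac{u_ah_a}{p_a}-\sum_a(h_a+h_a^2).$$
Here we used $s-1\ge\log s$, and then $\log(1-h)\ge-h-h^2$ for $h\le1/2$.

Put $s_a=\eta p_a\widehat A_a$. Then $\sum_as_a=0$, because the features are centered. Since $\eta\lambda\le1/4$ and $s-1/4\le s^2$,
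$$s_a+\eta\lambda-s_a^2\le h_a\le s_a+\eta\lambda,\qquad h_a^2\le2s_a^2+\eta\lambda/2 .$$
Substitute these bounds, use $u_a,p_a\le1$, and divide by $\eta$. ∎

*Proof of Theorem 5.* For each $z$, take $u_a=(1-1/T)\pi^*(a|z)+1/(T|\mathsf A|)$. Then $\Lambda(\pi_0(\cdot|z))\le|\mathsf A|\log T$. Since $Q^{\pi_t}\in[0,H]$,
$$\sum_a\pi^*(a|z)A^{\pi_t}(z,a)\le\sum_au_aA^{\pi_t}(z,a)+\frac HT .$$
By the inequality of arithmetic and geometric means,
$$A^{\pi_t}(z,a)\le\mathbb E_t\widehat A_a+\frac\lambda{p_a}+\frac{p_a}{4\lambda}\big(A^{\pi_t}(z,a)-\mathbb E_t\widehat A_a\big)^2 .$$

Combine these with Lemma D.2 and average over $z\sim d^{\pi^*}$. Write $\Lambda_t$ for the average of $\Lambda(\pi_t(\cdot|z))$. In the two quadratic terms, use $u_a\le1$ and $d^{\pi^*}(z)\le C_td^{\pi_t}(z)$, and then Lemma D.1. This gives
$$\mathbb E_{d^{\pi^*}\otimes\pi^*}A^{\pi_t}\le\frac HT+\frac{\Lambda_t-\mathbb E_t\Lambda_{t+1}}\eta+2\lambda|\mathsf A|+3\eta C_t(\Sigma+2\varepsilon_{\rm bias}^2)+\frac{C_t\varepsilon_{\rm bias}^2}{4\lambda}.$$

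The performance difference lemma (Kakade & Langford, 2002), applied to the Markov state $(S_t,Z_t)$, states that
$$(1-\gamma)\big(J(\pi^*)-J(\pi_t)\big)=\mathbb E_{d^{\pi^*}\otimes\pi^*}\mathcal A^{\pi_t}.$$
Take expectations and average over $t$. The potentials telescope, the difference between $\mathcal A^{\pi_t}$ and $A^{\pi_t}$ contributes $\varepsilon_{\rm inf}$, and $6\eta+1/(4\lambda)\le2/\lambda$. ∎

## E. Proof of the Lower Bounds for Policy Learning

### E.1. The Construction

The three parts of Theorem 6 differ in the law of a delay $L$. We take $L=0$ for (a), $L=m$ for (b), and $L$ distributed as $\tau$ for (c). Set
$$\rho=\frac{32\varepsilon}{\mathbb E\gamma^L},\qquad D=\Big\lfloor\frac{B^2}{512\varepsilon^2}\Big\rfloor .$$
In case (c), $\mathbb E\gamma^L=1/(1+\gamma)\ge1/2$. In all cases the hypotheses give $\rho\le1/2$, $D\ge H$ and $D\ge B^2/(1024\varepsilon^2)$.

Fix $\theta\in\{\pm1\}^D$. The actions are $\pm1$. The state consists of a context and a hidden mode, which evolve as follows.

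- The context $I_t$ is drawn uniformly from $\{1,\dots,D\}$ at every time. It is both the observation and the agent state.
- The mode starts as *waiting*. At each step, a waiting mode fires with probability $1-\gamma$. Let $F$ be the firing time, which has the law of $\tau$.
- At firing, a sign $Y$ with mean $\rho A_F\theta_{I_F}$ and an independent delay $L$ are drawn. The mode at time $F+1$ is $(Y,L)$. Its second entry then decreases by one per step until it reaches zero.
- A transition has reward $1/2$ if it ends in mode $(+1,0)$, and reward $0$ otherwise.

Thus $R_t=\frac12\mathbf 1\{Y=1,\ t\ge F+L\}$.

We check that this problem belongs to $\mathfrak C(B,\gamma)$. Under every $d^\pi$, the context is uniform and independent of the mode, and the mode is waiting with probability $1/(1+\gamma)$. In the waiting mode with context $i$,
$$\mathcal Q^\pi=c_\pi+8\varepsilon\,a\theta_i\quad\text{for some }c_\pi\in[0,H/2].$$
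In the other modes, $\mathcal Q^\pi\in[0,H/2]$ depends only on the mode, and not on $\pi$ or $\theta$.

With orthonormal vectors $e_+,e_0,\dots,e_D$, take $\phi=(e_0+ae_i)/\sqrt2$ in the waiting mode and $\phi=(2\mathcal Q^\pi/H)e_+$ otherwise. Then $\mathcal Q^\pi$ is represented with squared norm at most $H^2/4+H^2/2+128D\varepsilon^2\le B^2$.

Let $\bar a_i$ be the mean action in context $i$. For some $c'_\pi\in[0,H/2]$,
$$Q^\pi(i,a)=c'_\pi+\frac{8\varepsilon\,a\theta_i}{1+\gamma},\qquad A^\pi(i,a)=\frac{8\varepsilon\,\theta_i(a-\bar a_i)}{1+\gamma}.$$
These are represented within radius $B$ by $\chi(i,a)=(e_0+ae_i)/\sqrt2$ and by the centered version of $\psi(i,a)=ae_i$.

Finally, $\mathcal A^\pi$ equals $(1+\gamma)A^\pi$ in the waiting mode and vanishes otherwise. So $\mathcal A^\pi$ and $A^\pi$ have the same mean under the visitation distribution of any policy. The problem is therefore in $\mathfrak C(B,\gamma)$, with features that do not depend on $\theta$.

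By the performance difference lemma, playing $\theta_i$ in context $i$ is optimal, and
$$(1-\gamma)\big(J(\pi^*)-J(\pi)\big)=\frac{16\varepsilon}{(1+\gamma)D}\sum_i\pi(-\theta_i|i)\ge\frac{8\varepsilon}D\sum_i\pi(-\theta_i|i).\tag{15}$$

### E.2. The Information in One Segment

Suppose that, under every policy, flipping one $\theta_i$ changes the law of one sample by a divergence of at most $\iota$. By the chain rule, the divergence for the whole interaction is at most $M\iota$. If $M\iota\le1/2$, apply Lemma C.1 with $\hat\theta_i\sim\hat\pi(\cdot|i)$. By (15), the expected normalized gap is then at least $2\varepsilon$ for some $\theta$. A successful learner therefore has
$$M>\frac1{2\iota}.\tag{16}$$

To bound $\iota$, we give the learner side information $\Xi$ whose law does not depend on $\theta$. The sample is a function of $\Xi$ and $Y$, so it suffices to apply (12) to the conditional mean of $Y$.

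For (a) and (b), let $\Xi=(\tau,F,(I_t,A_t)_{t\ge\tau})$. There are two cases:

- If $F<\tau$, the conditional mean of $Y$ is $\frac\rho D\sum_j\theta_j\bar a_j$. Flipping $\theta_i$ changes it by at most $2\rho/D$.
- If $F\ge\tau$, the conditional mean is $\rho A_F\theta_{I_F}$. Flipping $\theta_i$ changes it by $2\rho\,\mathbf 1\{I_F=i\}$.

*Part (a).* A segment with states depends on $Y$ only if $F<\tau+m$. Also $\Pr(\tau\le F<\tau+m,\ I_F=i)\le(1-\gamma^m)/D$. Since $1/D\le1-\gamma^m$, the divergence is at most
$$\frac{6\rho^2}{D^2}+\frac{6\rho^2(1-\gamma^m)}D\le\frac{12\rho^2(1-\gamma^m)}D .$$
With $\rho=32\varepsilon$, (16) gives $M\ge cB^2/((1-\gamma^m)\varepsilon^4)$. The bound on $mM$ follows from $1-\gamma^m\le m/H$.

*Part (b).* The first reward that depends on $Y$ is $R_{F+m}$. A segment without states therefore depends on $Y$ only if $F<\tau$, and we may take $\iota=6\rho^2/D^2$. With $\rho=32\varepsilon/\gamma^m$, (16) gives $M\ge c\gamma^{2m}B^4/\varepsilon^6$.

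*Part (c).* Let $N=F+L+1$ and $\Xi=(N,(I_t,A_t)_{t\ge0})$. The whole trajectory without states is a function of $\Xi$ and $Y$. The contexts and actions are independent of $(F,L)$, and $F$ and $L$ are independent with the same geometric law. So, given $\Xi$, the time $F$ is uniform on $\{0,\dots,N-1\}$, and
$$\mathbb E[Y|\Xi]=\frac\rho N\sum_{t<N}A_t\theta_{I_t}.$$
Flipping $\theta_i$ changes this mean by at most $2\rho N_i/N$, where $N_i$ counts the times $t<N$ with $I_t=i$.

Given $N$, the count $N_i$ is binomial, so $\mathbb E[N_i^2|N]\le N/D+N^2/D^2$. Also $\Pr(N=k)=k(1-\gamma)^2\gamma^{k-1}$, so $\mathbb E[1/N]=1/H$. The divergence is therefore at most
$$6\rho^2\Big(\frac1{HD}+\frac1{D^2}\Big)\le\frac{12\rho^2}{HD}.$$
With $\rho\le64\varepsilon$, (16) gives $M\ge cHB^2/\varepsilon^4$. A segment can be simulated from a whole trajectory, so this bound holds for every $m$. ∎
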